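# AN ASYMPTOTIC COVERING THEOREM FOR INDEPENDENCE SYSTEMS

Claude

*Autonomous unpublished manuscript*

Consider an independence system on $n$ elements in which all singletons are independent, and let $D$ be the largest ratio of the size of a set to its lower rank. We prove that the ground set can be partitioned into $D+O(D^{3/4}\log^{1/4}n+\log n)$ independent sets. When $D$ is large compared with $\log n$, this extends Edmonds' covering theorem asymptotically to systems without any exchange property. If the rank quotient is at least $1/k$, a randomized greedy heuristic finds, with high probability, a partition into at most $(1+\varepsilon)k$ times the optimal number of sets plus $O_\varepsilon(\log n\log\log n)$. The factor $k$ cannot be lowered with polynomially many independence tests. The additive term in the covering theorem cannot be removed: systems with $D$ arbitrarily close to 1 may need $\Omega(\log\log n)$ sets.

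## 1. Introduction

The greedy heuristic is well understood as a way of finding one good independent set. Colouring and scheduling problems ask instead for a partition of the whole ground set into few independent sets. We show that the parameter which governs the first problem also governs the second, up to terms of lower order.

Let $(E,\mathcal F)$ be an independence system, that is, a family of subsets of $E$ closed under taking subsets. Throughout, $n=|E|\ge 3$ and every singleton is independent. For $S\subseteq E$, the *lower rank* $\operatorname{lr}(S)$ and the *upper rank* $\operatorname{ur}(S)$ are the smallest and the largest size of a maximal independent subset of $S$. We speak of a *$k$-system* if the *rank quotient* $\min_{S\ne\emptyset}\operatorname{lr}(S)/\operatorname{ur}(S)$ is at least $1/k$. Korte and Hausmann [16] and Jenkyns [14] showed that in a $k$-system the greedy heuristic obtains at least $1/k$ of the maximum weight. Intersections of $k$ matroids are $k$-systems [16].

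The *covering number* $\chi$ is the least number of independent sets with union $E$. Put

$$\Delta=\max_{\emptyset\ne S\subseteq E}\frac{|S|}{\operatorname{ur}(S)},\qquad D(U)=\max_{\emptyset\ne S\subseteq U}\frac{|S|}{\operatorname{lr}(S)},\qquad D=D(E),$$

with $D(\emptyset)=0$. Clearly $\chi\ge\Delta$, and in a $k$-system $D\le k\Delta$. For a matroid $D=\Delta$, and Edmonds [9] proved that $\chi=\lceil\Delta\rceil$.

Much work has gone into extending this theorem to an intersection of $k$ matroids with covering numbers $\chi_1,\dots,\chi_k$. Topological methods gave $2\max\chi_i$ for two matroids [2] and $(2k-1)\max\chi_i$ in general [3]. Algorithms were found in [5, 1]. Recently the bound $1+\sum(\chi_i-1)$ was proved [4], made algorithmic and extended to lists [20]. Polymatroids and matroid parity are treated in [19]. All these results use the underlying matroids or polymatroids.

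For arbitrary $k$-systems, the only earlier bounds known to us are those from set covering (cf. [17]), which lose a logarithmic *factor*. Repeatedly removing a maximal independent set gives

$$\chi\le D\ln n+1\le k\Delta\ln n+1 .$$

This procedure can really be that bad. Call $F\subseteq\{1,\dots,n\}$ independent if $|F\cap\{1,\dots,i\}|\le\lceil i/d\rceil$ for all $i$. The residue classes modulo $d$ cover this matroid. But if $m$ elements remain, the procedure may remove the last $\lceil m/d\rceil$ of them, and it then uses at least $(d-1)\ln(n/d)$ sets.

Our main theorem turns the logarithmic factor into an additive term.

**Theorem 1.1.** *For every independence system in which all singletons are independent, the following hold with absolute implied constants.*

(a) $\chi\le D+O(D^{3/4}\log^{1/4}n+\log n)$.

(b) *A randomized polynomial algorithm, given only an independence oracle, partitions $E$ into independent sets whose number is, with probability $1-O(n^{-2})$, at most*

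$$D+O(D^{3/4}\log^{1/4}n+\log n\log\log n).$$

Since $CD^{3/4}L^{1/4}\le\varepsilon D+C^4\varepsilon^{-3}L$ for all positive $C,L,\varepsilon$, we obtain:

**Corollary.** *For such a $k$-system and $0<\varepsilon\le1$,*

$$\Delta\le\chi\le(1+\varepsilon)k\Delta+O(\varepsilon^{-3}\log n).$$

*With high probability the algorithm attains this bound up to a further $O(\log n\log\log n)$ sets.*

The algorithm is built from one routine, which we call a *pass*. It takes an ordered set $U=\{e_1,\dots,e_m\}\subseteq E$ and a *rate* $s\in(0,1]$.

```
begin F := ∅; V := ∅;
    for i := 1 to m do
        if F ∪ {e_i} ∈ 𝓕 then
        begin
            V := V ∪ {e_i};
            with probability s do F := F ∪ {e_i};
        end;
end.
```

We say that the elements of $V$ receive an *offer*. Running the greedy heuristic on a random sample is a familiar device [8, 11]. What we need is a count of the offers, and this follows from the summation used in [16].

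**Lemma 1.2.** *Let $D(U)\le d$ and $w(e_1)\ge\dots\ge w(e_m)\ge0$. Then*

$$\mathbf E\,w(V)\ge\frac{w(U)}{1+sd},\qquad \mathbf E\,w(F)=s\,\mathbf E\,w(V).$$

**Proof.** For an independent set $G$ put $\operatorname{sp}(G)=G\cup\{e:G\cup\{e\}\notin\mathcal F\}$. Then $G$ is a maximal independent subset of $S$ exactly when $G\subseteq S\subseteq\operatorname{sp}(G)$. Hence

$$D(U)\le d\iff|\operatorname{sp}(G)\cap U|\le d|G|\ \text{ for all independent }G\subseteq U.\tag{1}$$

Clearly $\mathbf P(e\in F)=s\,\mathbf P(e\in V)$, which gives the second assertion. Let $U_i=\{e_1,\dots,e_i\}$. Every element of $U_i\setminus V$ lies in $\operatorname{sp}(F\cap U_i)$, so $i-|V\cap U_i|\le d|F\cap U_i|$. Taking expectations gives $\mathbf E|V\cap U_i|\ge i/(1+sd)$. Multiply by $w(e_i)-w(e_{i+1})$, where $w(e_{m+1})=0$, and sum over $i$. ∎

In Section 2 we examine three special families, which show that the factor $k$ and some additive term are necessary. Section 3 proves Theorem 1.1(b). Section 4 proves a rounding theorem for fractional covers and deduces Theorem 1.1(a), a version for lists, and a sublogarithmic bound for bounded $D$.

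## 2. The covering number of some special independence systems

The first family shows that the coefficient of $\Delta$ in the corollary is best possible.

**Theorem 2.1.** *For every rational $k>1$ and every $\varepsilon>0$ there are arbitrarily large $k$-systems with $n=O_{k,\varepsilon}(\Delta)$ and $\chi\ge(k-\varepsilon)\Delta$.*

**Proof.** Choose positive integers $m$, $t$ and $N\ge2$ with $kN$ integral, and put $b_j=N^j$. Let $E$ be the disjoint union of sets $E_1,\dots,E_m$ with $|E_j|=tkb_j$. Call $F$ independent if $|F\cap E_j|\le kb_j$ for all $j$, and $|F\cap E_j|>b_j$ for at most one $j$.

For $S\subseteq E$ put $s_j=|S\cap E_j|$. A maximal independent subset of $S$ has between $\min(s_j,b_j)$ and $k\min(s_j,b_j)$ elements in $E_j$. So we have a $k$-system.

Give the elements of $E_j$ weight $1/b_j$. Then $E$ has weight $mtk$, and an independent set has weight at most $m-1+k$. Thus $\chi\ge mtk/(m-1+k)$.

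To bound $\Delta$, let $j$ be the largest index with $s_j>tb_j$, or $j=1$ if there is none. Taking $\min(s_j,kb_j)$ elements of $S\cap E_j$ and $\min(s_i,b_i)$ elements of $S\cap E_i$ for each $i>j$ shows that $\operatorname{ur}(S)\ge\sum_{i\ge j}s_i/t$. If $j>1$, then

$$\sum_{i<j}s_i\le\frac{tkb_j}{N-1}\le\frac{ks_j}{N-1}.$$

Hence $\Delta\le t(1+k/(N-1))$, while $S=E_1$ gives $\Delta\ge t$. Fix $m$ and $N$ large, and let $t$ grow. ∎

Nor can an efficient algorithm improve on the factor $k$ when it is compared with $\chi$ itself. The proof is a standard oracle argument, in the manner of [13].

**Theorem 2.2.** *Let $k>1$ be rational, and let $n=kt^2$, where $t\to\infty$ through integers with $kt$ integral. For every randomized algorithm making at most $2^{\sqrt n}$ independence tests, there is a $k$-system on $n$ elements with $\chi=t$ on which it finds a partition into fewer than $kt$ independent sets only with probability $o(1)$.*

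**Proof.** Split $E$ uniformly at random into $t$ blocks of size $kt$. Call a set independent if it has at most $t$ elements or lies in one block. This is a $k$-system with $\chi=t$. A given set of more than $t$ elements is independent with probability at most $t^{-t}$.

Fix the coins of the algorithm, and answer its tests as in the uniform matroid of rank $t$. This determines at most $2^{\sqrt n}$ tested sets and at most $n$ output classes. With probability at least $1-(2^{\sqrt n}+n)t^{-t}=1-o(1)$, none of these sets is independent and larger than $t$. In that case the true run is the same, and its output, if valid, has at least $n/t=kt$ classes. Averaging over the coins yields a fixed system. ∎

In view of the results for matroid intersections, one might expect $\chi\le f(k)\Delta$ for some function $f$. This fails for every $k>1$. The construction resembles the block constructions of multiply intersecting families in [10].

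**Theorem 2.3.** *For every positive integer $N$ and every $n\ge8N$ there is an independence system on $n$ elements with $D\le1+1/N$, and hence with rank quotient at least $N/(N+1)$, such that*

$$\chi\ge\log_2\log_2n-\log_2\log_2(8N).$$

**Proof.** Let $(E_0,\mathcal F_0)$ consist of one independent element. Write $n_j=|E_j|$. Let $E_j$ be the disjoint union of $1+2^jNn_{j-1}$ copies of $E_{j-1}$. A set belongs to $\mathcal F_j$ if its intersection with each copy belongs to $\mathcal F_{j-1}$, and it misses at least one copy entirely. All singletons are independent.

In any cover of $E_j$ the first set misses some copy, which the other sets must cover. By induction, at least $j+1$ sets are needed.

Next we claim that $|\operatorname{sp}(F)\setminus F|\le(1-2^{-j})|F|/N$ for $F\in\mathcal F_j$. By induction, at most $(1-2^{1-j})|F|/N$ elements are excluded by the condition within their own copy. Further elements are excluded only if $F$ meets all copies but one. Then $|F|\ge2^jNn_{j-1}$, and the further elements lie in the remaining copy, which has $n_{j-1}\le2^{-j}|F|/N$ elements. This proves the claim, and (1) gives $D\le1+1/N$.

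Finally, $u_j=2^{j+3}Nn_j$ satisfies $u_j\le u_{j-1}^2$, so $n_j\le(8N)^{2^j}$. Take the largest $j$ with $(8N)^{2^j}\le n$, and add $n-n_j$ elements subject to no constraint. ∎

## 3. A covering heuristic for an arbitrary independence system

Put $L=\lceil4\ln n\rceil$. The heuristic works in phases, each of which lowers $D(U)$ for the uncovered set $U$. Lowering the density in phases is the strategy used for matroid intersections in [5, 1], where it rests on concentration properties of matroid rounding schemes. Here we arrange instead that the uncovered elements lie in a set whose members are chosen independently.

A *phase* on $U$ consists of $T$ passes at a common rate $s$. Let $a(e)$ be the number of offers that $e$ has received so far in the phase. Before each pass, we sort $U$ by nondecreasing $a(e)$. Every pass scans all of $U$, including the elements already covered. At the end of the phase, the $T$ independent sets are removed from $U$.

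The first lemma is a multiplicative weights argument (see [6]).

**Lemma 3.1.** *Let $D(U)\le d$, let $A$ be a positive integer, and let $T\ge(1+sd)(\sqrt A+\sqrt L)^2$. With probability at least $1-n^{-3}$, every element of $U$ receives at least $A$ offers.*

**Proof.** Put $\eta=\sqrt{L/A}$ and $w(e)=(1+\eta)^{-a(e)}$. Each pass scans $U$ by nonincreasing weight, and lowers $w(U)$ by $\frac{\eta}{1+\eta}w(V)$, with the weights taken at its start. By Lemma 1.2, after $T$ passes

$$\mathbf E\,w(U)\le n\exp\Big(-\frac{\eta T}{(1+\eta)(1+sd)}\Big)\le n\exp(-\sqrt{AL}-L).$$

If some $a(e)<A$, then $w(U)\ge\exp(-\eta A)=\exp(-\sqrt{AL})$. By Markov's inequality this has probability at most $n\exp(-L)\le n^{-3}$. ∎

The next lemma uses the counting behind random sampling in matroids [15]. By (1), it needs no exchange property.

**Lemma 3.2.** *Let $d>0$, $D(U)\le d$, $\gamma>0$ and $\rho=\exp(-\gamma)$. Let $W$ contain each element of $U$ independently with probability at most $\rho$. Then, with probability at least $1-2n^{-3}$,*

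$$D(W)\le\min\Big\{\big(\sqrt{\rho d}+\sqrt L\big)^2,\ \frac{d+L}{\gamma}\Big\}.\tag{2}$$

**Proof.** Fix $z>0$ and put $x=(\rho dz+L)/\ln(1+z)$. Let $G\subseteq U$ be independent, with $i\ge1$ elements. Since $|\operatorname{sp}(G)\cap U|\le di$, Markov's inequality gives

$$\mathbf P\big(|\operatorname{sp}(G)\cap W|>xi\big)\le(1+\rho z)^{di}(1+z)^{-xi}\le\exp(-Li).$$

There are at most $n^i$ such sets $G$. By (1), $D(W)\le x$ except with probability at most $\sum_{i\ge1}n^{-3i}\le2n^{-3}$.

For $z=\sqrt{L/(\rho d)}$, the inequality $\ln(1+z)\ge z/(1+z)$ shows that $x$ is at most the first expression in (2). For $z=1/\rho$, it is at most the second. Use the better of these two choices. ∎

**Lemma 3.3.** *Let $d>0$, $D(U)\le d$ and $\gamma>0$, and let $A\ge\gamma$ be an integer. Run a phase with*

$$s=\gamma/A,\qquad T=\Big\lceil(A+\gamma d)\big(1+\sqrt{L/A}\big)^2\Big\rceil .$$

*With probability at least $1-3n^{-3}$, the set $U'$ left uncovered has $D(U')$ at most the right-hand side of (2).*

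**Proof.** Before the phase, give every element its own sequence of independent coins, each successful with probability $s$. Its $j$th offer is decided by its $j$th coin. This does not change the distribution of the phase.

Let $W$ consist of the elements whose first $A$ coins all fail. Elements belong to $W$ independently, each with probability $(1-s)^A\le\exp(-\gamma)$. If every element receives at least $A$ offers, then $U'\subseteq W$, and so $D(U')\le D(W)$. Our $T$ satisfies the hypothesis of Lemma 3.1. The assertion follows by adding the failure probabilities in Lemmas 3.1 and 3.2. ∎

**Proof of Theorem 1.1(b).** Suppose first that $d_0=\lceil D\rceil$ is known. Start with $U=E$ and $d=d_0$. As long as the conclusion of Lemma 3.3 holds in every phase, we maintain $D(U)\le d$.

*First stage: $d\ge10^4L$.* Put $\varepsilon=(L/d)^{1/4}\le1/10$, and run a phase with $\gamma=\varepsilon$ and $A=\lceil\varepsilon^2d\rceil$. The first expression in (2) is

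$$d\big(\exp(-\varepsilon/2)+\varepsilon^2\big)^2\le(1-\varepsilon+3\varepsilon^2)d=:d'.$$

Replace $d$ by $d'$ and repeat. Since $1\le\varepsilon^2d\le A\le2\varepsilon^2d$ and $L/A\le\varepsilon^2$, the number of sets used in this phase is

$$T\le\varepsilon d(1+2\varepsilon)(1+\varepsilon)^2+1\le\varepsilon d(1+6\varepsilon).$$

As $d-d'=\varepsilon d(1-3\varepsilon)$, it follows that

$$T\le(1+13\varepsilon)(d-d')\le\int_{d'}^{d}\big(1+13(L/x)^{1/4}\big)\,dx .$$

So the whole first stage uses at most

$$d_0+18\,d_0^{3/4}L^{1/4}\tag{3}$$

sets. It has at most $n$ phases, because $d-d'\ge1$ and $d_0\le n$.

*Second stage: $1\le d<10^4L$.* Run a phase with $\gamma=2(d+L)/d$ and $A=\lceil\gamma d\rceil$. It uses at most $8A=O(L)$ sets, and the second expression in (2) lets us replace $d$ by $d/2$. After $O(\log L)$ such phases we have $D(U)<1$, which means $U=\emptyset$.

There are $O(n)$ phases in all, so the total failure probability is $O(n^{-2})$. Deleting repeated elements turns the cover into a partition.

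If $D$ is unknown, run the procedure for each $d_0=1,\dots,n$, cover any remaining elements by singletons, and keep the best partition. A pass makes at most $n$ independence tests, so the number of tests, coin tosses and arithmetic operations is polynomial. ∎

## 4. The covering number of an arbitrary independence system

For Theorem 1.1(a) we need a cheaper replacement for the second stage. We build all the independent sets simultaneously, and couple their choices so that no element is missed.

The method also handles lists. Let $\chi_\ell$ be the least $t$ with the following property: whenever each element $e$ has a list $\Lambda(e)$ of $t$ colours, the elements can be coloured from their lists so that every colour class is independent. Clearly $\chi\le\chi_\ell$.

We start with an inequality of Brascamp–Lieb type. For equal $\pi_i$ it is a special case of a theorem of Carlen, Lieb and Loss [7].

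**Lemma 4.1.** *If $(\pi_i)$ is a probability vector and $a_i,b_i\ge0$, then*

$$\sum_j\pi_jb_j\prod_{i\ne j}a_i\le\prod_i\big(\pi_ib_i^2+(1-\pi_i)a_i^2\big)^{1/2}.$$

**Proof.** By continuity and homogeneity we may assume that all $a_i=1$, and we may discard indices with $\pi_i=0$. Put $f(\pi,x)=1+\pi(x^2-1)$. For $\pi+\pi'\le1$ and $z=(\pi x+\pi'y)/(\pi+\pi')$,

$$f(\pi,x)f(\pi',y)-f(\pi+\pi',z)=\pi\pi'\Big[\frac{(x-y)^2}{\pi+\pi'}+(x^2-1)(y^2-1)\Big]\ge\pi\pi'(xy-1)^2\ge0.$$

Merging the indices one at a time gives $\prod_if(\pi_i,b_i)\ge f(1,\sum_i\pi_ib_i)=(\sum_i\pi_ib_i)^2$. ∎

When $E$ is ordered, let $E_{<e}$ denote the set of predecessors of $e$.

**Lemma 4.2.** *Let $E$ be ordered, let $Y$ be a random independent set, and put $q_e=\mathbf P(e\in Y\mid Y\cap E_{<e})$. Suppose that, for some $\theta>0$, some positive integer $t$ and all $e$,*

$$\exp(\theta)\big(\mathbf E\exp(-2\theta q_e)\big)^{t/2}<1/n.\tag{4}$$

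*Then $\chi_\ell\le t$.*

**Proof.** Fix lists of size $t$. We construct a set $Y^c$ for each colour $c$, treating the elements in order. On reaching $e$, let $q_e^c$ be the value of $q_e$ at the history $Y^c\cap E_{<e}$, and put $Q_e=\sum_{c\in\Lambda(e)}q_e^c$.

If $Q_e<1$, put $e$ into each $Y^c$ independently with probability $q_e^c$.

If $Q_e\ge1$, let $\pi_c=q_e^c/Q_e$ for $c\in\Lambda(e)$, and $\pi_c=0$ otherwise. Draw a colour $J$ from $\pi$ and put $e$ into $Y^J$. Then put $e$ into each other $Y^c$ independently with probability $(q_e^c-\pi_c)/(1-\pi_c)$.

In both cases, given the whole past, $e$ enters $Y^c$ with probability $q_e^c$. So each $Y^c$ has the distribution of $Y$, and belongs to $\mathcal F$. We claim that, for all nonnegative set functions $g_c$,

$$\mathbf E\prod_cg_c(Y^c)\le\prod_c\big(\mathbf E\,g_c(Y)^2\big)^{1/2}.\tag{5}$$

Let $M_c$ be the conditional expectation of $g_c(Y)^2$, given that $Y$ agrees with $Y^c$ on the elements treated so far. The product $\prod_cM_c^{1/2}$ starts as the right-hand side of (5) and ends as $\prod_cg_c(Y^c)$. It suffices to show that it is a supermartingale.

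Condition on the past, and let $M'_c$ be the value after the next element $e$, so that $\mathbf EM'_c=M_c$. If $Q_e<1$, the $M'_c$ are independent, and Jensen's inequality suffices. Otherwise they are independent given $J$. Moreover, $\mathbf E(M'_c\mid J)$ has one value $b_c^2$ when $J=c$ and one value $a_c^2$ when $J\ne c$, where $\pi_cb_c^2+(1-\pi_c)a_c^2=M_c$. Jensen's inequality and Lemma 4.1 give

$$\mathbf E\prod_c(M'_c)^{1/2}\le\sum_j\pi_jb_j\prod_{c\ne j}a_c\le\prod_cM_c^{1/2}.$$

This proves (5).

Now fix $e$, and take $g_c=\exp(-\theta q_e)$ for $c\in\Lambda(e)$ and $g_c=1$ otherwise. By Markov's inequality, (5) and (4), we have $\mathbf P(Q_e<1)<1/n$. Hence, with positive probability, $Q_e\ge1$ for all $e$. Giving each element the colour $J$ drawn for it yields the required colouring. ∎

To verify (4) we need an order in which the past says little about the next element. The following entropy argument is related to correlation rounding [18], but its conclusion holds for every element. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function, all with natural logarithms. For fixed $p\in(0,1)$ put

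$$\psi(r)=r\ln(r/p)-r+p\ \ge0.$$

**Lemma 4.3.** *Let $X$ be a random subset of $E$ with $\mathbf P(e\in X)=p$ for all $e$, and suppose that*

$$H(X\cap S)\ge|S|\,(h(p)-\kappa)\quad\text{for all }S\subseteq E.\tag{6}$$

*Obtain $Y$ from $X$ by deleting each element independently with probability $\delta\in(0,1)$. Then $E$ has an order in which $r_e=\mathbf P(e\in X\mid Y\cap E_{<e})$ satisfies $\mathbf E\,\psi(r_e)\le\kappa/\delta$ for every $e$. Moreover, $q_e=(1-\delta)r_e$.*

**Proof.** Let $X_e$ be the indicator of $e\in X$. Independently for each $e$, let $Z_e=*$ with probability $\delta$, and $Z_e=X_e$ otherwise. We may take $Y=\{e:Z_e=1\}$, and then the last assertion is clear.

Let $S\ne\emptyset$, and write $X_S$ and $Z_S$ for the vectors indexed by $S$. Subadditivity of entropy and independence of the erasures give

$$I(X_S;Z_S)\le\sum_{e\in S}I(X_e;Z_e)=(1-\delta)|S|h(p),$$

$$H(X_S\mid Z_S)\le\sum_{e\in S}H(X_e\mid Z_S)=\delta\sum_{e\in S}H(X_e\mid Z_{S\setminus\{e\}}).$$

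Adding these, we get

$$H(X_S)\le|S|h(p)-\delta\sum_{e\in S}I(X_e;Z_{S\setminus\{e\}}).$$

By (6), some $e\in S$ has $I(X_e;Z_{S\setminus\{e\}})\le\kappa/\delta$. Starting from $S=E$, put such an element last, remove it from $S$, and repeat.

In the resulting order, $Y\cap E_{<e}$ is a function of $Z_{E_{<e}}$. Therefore

$$\frac\kappa\delta\ge I(X_e;Y\cap E_{<e})=\mathbf E\Big[r_e\ln\frac{r_e}p+(1-r_e)\ln\frac{1-r_e}{1-p}\Big]\ge\mathbf E\,\psi(r_e),$$

where the last step uses $x\ln(x/y)\ge x-y$. ∎

A random set $X$ is called *$\sigma$-spread* (cf. [12]) if $\mathbf P(S\subseteq X)\le\sigma^{|S|}$ for all $S$. A random independent set containing each element with probability at least $p$ is a fractional cover of value $1/p$. Independent sampling rounds it to about $(\ln n)/p$ sets. If it is $O(p)$-spread, the logarithm becomes additive.

**Theorem 4.4.** *Let $p,\delta\in(0,1)$, $K\ge1$ and $B=\exp(1+(1+\ln K)/\delta^2)$. Suppose that some $Kp$-spread random independent set $X$ has $\mathbf P(e\in X)\ge p$ for all $e$. Then $\chi_\ell\le t$ for every integer*

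$$t>(1-\delta)^{-3}\Big(\frac1p+\frac B\delta\ln n\Big).$$

**Proof.** By deleting elements independently with suitable probabilities, we may assume that $\mathbf P(e\in X)=p$ for all $e$. Since $\mathbf P(X\cap S=G)\le(Kp)^{|G|}$ for every $G$, we have $H(X\cap S)\ge p|S|\ln(1/(Kp))$. As $h(p)\le p\ln(1/p)+p$, condition (6) holds with $\kappa=p(1+\ln K)$. Take $Y$ and the order from Lemma 4.3.

For $r>Bp$ we have $\psi(r)\ge r(\ln B-1)$. Hence

$$\mathbf E\big[r_e\mathbf 1_{r_e>Bp}\big]\le\frac{\kappa}{\delta(\ln B-1)}=\delta p,$$

and $y_e=\min(q_e,Bp)$ satisfies $\mathbf Ey_e\ge(1-\delta)^2p$. With $\theta=\delta/(Bp)$,

$$\exp(-2\theta q_e)\le1-2\theta y_e+2\theta^2y_e^2\le1-2\theta(1-\delta)y_e .$$

So the left-hand side of (4) is at most $\exp\big(\theta-\theta t(1-\delta)^3p\big)$, which is less than $1/n$. ∎

The greedy pass supplies the random set required in this theorem.

**Theorem 4.5.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that $\chi_\ell\le(1+\varepsilon)D+C(\varepsilon)\ln n$ for every independence system in which all singletons are independent.*

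**Proof.** Let $d\ge D$ and $0<s\le1$, and put $p=s/(1+sd)$. By Lemma 1.2, for every $w\ge0$ some order of $E$ gives a pass with $\mathbf E\,w(F)\ge p\,w(E)$. By the minimax theorem, used as in [8], there is a distribution on orders for which the output $X$ of the pass contains each element with probability at least $p$. If we toss all coins in advance, then $X\subseteq R$, where $R$ contains each element independently with probability $s$. In particular, $X$ is $s$-spread.

Take $d=D$ and $s=\min\{1,1/(\delta D)\}$. Then $1/p\le(1+\delta)D+1$ and $s/p\le1+1/\delta$. Apply Theorem 4.4 with $K=1+1/\delta$, choosing $\delta$ so small that $(1+\delta)(1-\delta)^{-3}\le1+\varepsilon$. ∎

**Proof of Theorem 1.1(a).** Carry out the first stage of Section 3, choosing in each phase an outcome for which the conclusion of Lemma 3.3 holds. The number of sets used is bounded by (3), and the uncovered set $U$ has $D(U)<10^4L$. Apply Theorem 4.5 with $\varepsilon=1$ to the restriction of the system to $U$, the case $|U|<3$ being trivial. It shows that $O(L)$ further sets cover $U$. ∎

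For bounded $D$, Theorem 1.1 has the same order as the set covering bound. The lemmas above improve this case as well.

**Theorem 4.6.** *Fix $d>1$. For all sufficiently large $n$, the largest covering number of an $n$-element system with independent singletons and $D\le d$ lies between $\log_2\log_2n-O_d(1)$ and $\lceil5\ln n/\ln\ln n\rceil$.*

**Proof.** The lower bound follows from Theorem 2.3. For the upper bound let $t=\lceil5\ln n/\ln\ln n\rceil$, $p=8/t$ and $s=p/(1-pd)$. For large $n$ we have $p\le s\le1/2$ and $s-p=O_d(p^2)$. Take $X\subseteq R$ as in the proof of Theorem 4.5, and thin $X$ so that every element has probability exactly $p$.

The set $R\cap S$ is determined by $X\cap S$ and $(R\setminus X)\cap S$. Hence

$$H(X\cap S)\ge|S|\big(h(s)-h(s-p)\big),$$

and (6) holds with $\kappa=h(s-p)$. Apply Lemma 4.3 with $\delta=1/2$. Since $\psi(r)\ge p/7$ for $r\le p/2$,

$$\mathbf P(q_e<p/4)\le\beta:=14\kappa/p=O_d\big((\ln t)/t\big).$$

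For $\theta=(t/4)\ln(1/\beta)$ we get $\mathbf E\exp(-2\theta q_e)\le2\beta$. So the left-hand side of (4) is at most $(4\beta)^{t/4}\le n^{-5/4+o(1)}$, and Lemma 4.2 applies. ∎

Three remarks indicate the scope of these results.

**Remark 4.7.** If $r=\operatorname{ur}(E)$, then $n\le Dr$. Theorem 4.5 therefore implies $\chi_\ell\le(1+\varepsilon)D+O_\varepsilon(\log 2r)$, with no dependence on $n$.

**Remark 4.8.** For the stable sets of a graph, (1) shows that $D$ is the maximum degree plus one. For an intersection of matroids, $\operatorname{sp}(F)$ is the union of the closures of $F$, so $D\le\sum\chi_i$. Thus Theorem 1.1 contains asymptotic forms of the degree bound for graph colouring, of Edmonds' theorem, and of the bound in [4]. In these special cases the known results are sharper, since they have no error term. Theorem 2.3 shows that their common generalization in terms of $D$ must have one.

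**Remark 4.9.** We have not determined the best error term. Theorem 4.6 leaves a gap for bounded $D$, and we do not know whether the term $D^{3/4}\log^{1/4}n$ is needed. In Theorem 4.4, on the other hand, the order $\ln n$ cannot be improved in general. Let $E$ consist of the nonzero vectors of $\mathrm{GF}(2)^m$, and call a set independent if some linear form equals 1 on all of it. A uniformly random form satisfies the hypothesis with $p=1/2$ and $K=2$, while $\chi=m$.
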